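\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\sP}{\mathsf P}

\title{Hawkes processes without timestamps:\\ the order of events determines the kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Intensity ratio models remove the fluctuations of market activity by asking only which type of event comes next. Their Hawkes covariates, however, are still fitted to timestamps. We show that the timestamps can be discarded altogether. For a stationary linear Hawkes process with at least three types, the law of the sequence of types determines the baseline and every kernel, as a function of time, up to the choice of the time unit. The result is nonparametric and requires no smoothness. It holds in the class of kernels with a finite first moment that satisfy a geometric nondegeneracy condition; a second version covers kernels of bounded support when there are at least four types. In particular, the branching ratio is identifiable under an arbitrary unknown change of time, which may be random, nonstationary and dependent on the events. We construct a strongly consistent estimator from a single sequence of types. For the four-dimensional exponential model of the sign and aggressiveness of market orders, we prove asymptotic normality at rate $\sqrt n$ for almost every parameter.
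\end{abstract}

\section{Introduction}

A record of limit order book events carries two kinds of information: the order in which events of different types occur, and the times at which they occur. The second kind is the more fragile. Timestamps are rounded, and durations are stretched or compressed by a level of market activity that changes throughout the day. Hawkes processes \citep{Hawkes1971}, which are widely used for such records, are sensitive to both effects. Fluctuations of activity can be mistaken for self-excitation and can push the estimated branching ratio towards one \citep{FS2015}.

\citet{MTY2020a,MTY2020b} respond by leaving the common level of activity unspecified and estimating ratios of intensities. They point out that event times do not enter the ratio likelihood explicitly. But their best predictors of the sign and aggressiveness of market orders use Hawkes covariates, and those are fitted by a likelihood that needs precise times. This raises the question of how much of a Hawkes process is contained in the order of its events. One might expect rather little. A kernel is a function of an elapsed time that is no longer observed, and an excitation that raises all intensities in the same proportion does not alter their ratios.

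Existing identification results use a clock. Second-order statistics determine the kernels \citep{BM2016}. Counts in windows of known length can be used to estimate the branching matrix \citep{Achab2018} or parametric kernels \citep{CL2022}. \citet{JL2026} obtain local identification of the branching matrix under a latent additive signal from third-order cumulants, and \citet{MS2026} recover the interaction graph of a nonstationary process from timestamped data. Closest to our question, \citet{XCZ2018} fit parametric Hawkes processes to time-warped sequences. As in the registration problem of \citet{PZ2016}, they use many sequences whose time distortions average to the identity. We know of no result that recovers the kernels when nothing is assumed about the clock.

In this work we prove that, with three or more types and under a nondegeneracy condition, the order of events determines the whole model up to the unit of time. There is a classical analogue: a Markov process is determined up to a time change by its hitting distributions \citep{BGM1962}. Here the state is hidden, only letters of a finite alphabet are seen, and only a constant change of speed remains undetermined.

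Section \ref{sec:model} describes the observation scheme. Section \ref{sec:main} states the identification result, Theorem \ref{thm:main}, and gives examples and a consistent estimator. Section \ref{sec:orders} treats the exponential model for market orders. Theorem \ref{thm:main} is proved in Appendix \ref{app:main}, and the results on estimation in Appendix \ref{app:est}.

\section{Hawkes processes observed through the order of their events}
\label{sec:model}

Let $\I=\{1,\dots,d\}$. We consider a stationary linear Hawkes process $N=(N^i)_{i\in\I}$ with event times $\dots<T_0\le 0<T_1<\dots$, types $\xi_n\in\I$, and intensity vector
\begin{equation}\label{eq:int}
\lambda(t)=\mu+\sum_{T_n<t}h_{\xi_n}(t-T_n).
\end{equation}
Here $h_j=(h_{ij})_{i\in\I}$ is the response to an event of type $j$. For a marked process, a type is a pair formed by a component and a mark. We write $\psi=(\mu,h)$ and identify kernels that agree almost everywhere. The branching matrix is $K=\int_0^\infty h(t)\,dt$, and its spectral radius is the branching ratio. The vector of mean rates is $\Lambda=(I-K)^{-1}\mu$, and $\bar\Lambda=\sum_i\Lambda_i$.

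We observe $\xi_1,\xi_2,\dots$ and nothing else. For a word $w\in\I^r$, let
\[
\hat p_n(w)=n^{-1}\,\#\{1\le k\le n-r+1:\ (\xi_k,\dots,\xi_{k+r-1})=w\}.
\]
By ergodicity, $\hat p_n(w)$ converges almost surely to
\[
p_\psi(w)=P^0[(\xi_1,\dots,\xi_r)=w],
\]
where $P^0$ is the Palm probability, under which $T_0=0$. The question is whether the word frequencies $p_\psi$ determine $\psi$. They do not change when $(\mu,h)$ is replaced by $(c\mu,\,c\,h(c\,\cdot))$, so we fix the unit of time by requiring $\sum_i\mu_i=1$.

\begin{remark}\label{rem:clock}
Let $\tau$ be any random increasing homeomorphism of $\R_+$, and suppose that the process actually recorded is $\check N_t=N_{\tau(t)}$. It has the same sequence of types as $N$, so all our results apply to it. No stationarity, moment or independence assumption on $\tau$ is involved. If $\tau(t)=\int_0^t\lambda_0(s)\,ds$ is a family of stopping times, then $\check N^i$ has intensity $\lambda_0(t)\lambda_i(\tau(t))$. This is a ratio model with unspecified common factor $\lambda_0$. Its memory decays in business time, whereas the covariates of \citet{MTY2020b} decay in calendar time.
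\end{remark}

Let $V=\{x\in\R^d:\mu\cdot x=0\}$ and let $\sP$ be the orthogonal projection onto $V$. Define
\[
g_j=\sP h_j,\qquad \gamma_j(t)=\int_t^\infty g_j(u)\,du,\qquad \cC_j=\gamma_j([0,\infty]).
\]
Thus $g_j(t)\ne0$ exactly when a lone event of type $j$ and age $t$ moves the intensity ratios away from their baseline values. Each $\cC_j$ is a curve of finite length in $V$. We denote length, that is one-dimensional Hausdorff measure, by $\cH^1$.

\section{Identification and estimation}
\label{sec:main}

\subsection{Identification of the kernels}

The following condition is assumed throughout.
\begin{description}
\item[{[H1]}] $\mu_i>0$, $\sum_i\mu_i=1$, $h_{ij}\ge0$, $\int_0^\infty(1+t)h_{ij}(t)\,dt<\infty$, and the branching ratio is less than one.
\end{description}
Some nondegeneracy is also needed. If all the $g_j$ vanish, the types are independent with law $\mu$, whatever the branching ratio. We give one condition for kernels of unbounded support and one for kernels of bounded support.
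\begin{description}
\item[{[H2]}] $d\ge3$, and
\begin{itemize}
\item[(i)] for each $j$, $g_j\neq0$ almost everywhere on $(0,\infty)$ and $\gamma_j$ is injective outside a null set;
\item[(ii)] $\cH^1\big(\cC_j\cap(\cC_k+y)\big)=0$ for all $j\ne k$ and $y\in V$.
\end{itemize}
\item[{[H3]}] $d\ge4$, and there is $A\in(0,\infty)$ such that $h=0$ on $[A,\infty)$ and the following holds. For distinct $j,k,l$, any three vectors taken respectively from the convex hulls of $g_j((0,A))$, $g_k((0,A))$ and $g_l((0,A))$ are linearly independent.
\end{description}
Condition [H2] says that the curves neither pause nor retrace themselves, and that no two of them share a piece up to translation. In [H3], the value of $A$ is not assumed known.

\begin{theorem}\label{thm:main}
Let $\psi$ and $\tilde\psi$ satisfy {\rm[H1]}. Suppose that both satisfy {\rm[H2]}, or that both satisfy {\rm[H3]}. If $p_\psi(w)=p_{\tilde\psi}(w)$ for every word $w$, then $\mu=\tilde\mu$ and $h=\tilde h$.
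\end{theorem}

A part of the conclusion needs no nondegeneracy.

\begin{proposition}\label{prop:first}
Let $d\ge2$ and let $\psi,\tilde\psi$ satisfy {\rm[H1]}. If $p_\psi=p_{\tilde\psi}$, then $\mu=\tilde\mu$ and $\sP K=\sP\tilde K$.
\end{proposition}

The proof rests on the hidden vector
\[
Y=\sum_{T_n\le0}\gamma_{\xi_n}(-T_n),
\]
which measures the imbalance of the excitation still to be released by past events. Weighting long words exponentially gives access to the law of $Y$, up to an unknown factor in its Laplace transform. This law is infinitely divisible, with one jump for each cluster. A cluster made of a single event of type $j$ and age $t$ contributes the jump $\gamma_j(t)$. Since immigrants arrive at a constant rate, the mass of these jumps along $\cC_j$ records how long the curve takes to travel, and this restores the clock. The main work is to separate the single events from all larger clusters and from the unknown factor.

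In the examples, [H1] is understood.

\begin{example}
Let $d\ge3$ and $h_j(t)=\varphi_j(t)\alpha_j$, with arbitrary positive functions $\varphi_j$. The curves are segments, and [H2] holds if $\mu,\alpha_j,\alpha_k$ are linearly independent for $j\ne k$. For instance, the way in which three independent univariate Hawkes processes with positive kernels interleave determines all three, up to a common unit of time.
\end{example}

\begin{example}
Suppose that $h_{jj}(t)/\mu_j>3\max_{i\ne j}h_{ij}(t)/\mu_i$ for all $j$ and $0<t<A$, and that $h=0$ on $[A,\infty)$. Then [H3] holds if $A<\infty$ and $d\ge4$, and [H2] holds if $A=\infty$ and $d\ge3$.

Indeed, the inequality is preserved by averaging over $t$. Take such averages of two or three distinct columns. Divide each row $i$ by $\mu_i$, and subtract from every row the row of a further type. This sends $\mu$ to zero, and the square submatrix indexed by the chosen types is strictly diagonally dominant by columns. The projected averages are therefore independent. In particular, each $\gamma_j$ is injective on $(0,A)$, and two different curves have no parallel chords.
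\end{example}

\begin{example}\label{ex:generic}
Let $d\ge4$ and $h_{ij}=\alpha_{ij}\varphi_{ij}$, where the $\varphi_{ij}$ are any positive $C^1$ functions on $(0,\infty)$, such as exponentials or power laws. Then [H2] holds for Lebesgue almost every matrix $\alpha$.

If (i) fails, then $h_j(t)$ or $\int_t^{t'}h_j$ is a multiple of $\mu$ for some $t<t'$. This confines the $j$th column of $\alpha$ to the $C^1$ image of at most three real parameters, which is a null set. If (i) holds and (ii) fails, the tangents agree at almost every point of the intersection, so $g_j(t)$ and $g_k(t')$ are parallel for uncountably many pairs $(t,t')$. The $k$th column of $\alpha$ then has uncountably many preimages under
\[
(a,b,t,t')\mapsto\big((a\mu_i+b\,h_{ij}(t))/\varphi_{ik}(t')\big)_{i\in\I}.
\]
For each fixed $j$th column, such points form a null set, by Sard's theorem if $d=4$ and by dimension if $d>4$.
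\end{example}

\subsection{A minimum distance estimator}

We use the distance $|\mu-\mu'|+\|h-h'\|_{L^1}$ between parameters. For a compact parameter set $\Psi$, let $\hat\psi_n$ be a measurable minimizer over $\Psi$ of
\begin{equation}\label{eq:contrast}
\mathbb D_n(\psi)=\sum_{r\ge1}(2d)^{-r}\sum_{w\in\I^r}\big(\hat p_n(w)-p_\psi(w)\big)^2 .
\end{equation}
The set $\Psi$ may be infinite-dimensional.

\begin{theorem}\label{thm:cons}
Suppose that all elements of $\Psi$ satisfy {\rm[H1]} and {\rm[H2]}, or that all satisfy {\rm[H1]} and {\rm[H3]}. If the true parameter $\psi^*$ belongs to $\Psi$, then $\hat\psi_n\to\psi^*$ almost surely. In particular, the branching matrix and the branching ratio are consistently estimated.
\end{theorem}

\section{Sign and aggressiveness of market orders}
\label{sec:orders}

\citet{MTY2020b} classify market orders by their side and by whether they move the price, which gives $d=4$. Their Hawkes benchmark has kernels $h_{ij}(t)=\alpha_{ij}e^{-\beta_{ij}t}$. We show that this model, decay rates included, can be estimated at the parametric rate from the labels alone.

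Let $O$ be the set of $\theta=(\mu,\alpha,\beta)$ with positive entries that satisfy [H1]. We regard it as an open subset of $\R^{\mathsf p}$, where $\mathsf p=2d^2+d-1$. Let $\Theta$ be a bounded open set with $\overline\Theta\subset O$. Put $p^{(r)}(\theta)=(p_\theta(w))_{w\in\I^r}$ and $\hat p^{(r)}_n=(\hat p_n(w))_{w\in\I^r}$. Let $\hat\theta_n$ be a measurable minimizer of $|\hat p_n^{(r)}-p^{(r)}(\theta)|^2$ over $\overline\Theta$.

\begin{theorem}\label{thm:clt}
Let $d\ge4$. There is $r_0$, depending on $\Theta$, such that for every $r\ge r_0$ and Lebesgue almost every true value $\theta^*\in\Theta$ the following holds. The matrix $J=\partial_\theta p^{(r)}(\theta^*)$ has rank $\mathsf p$, $\hat\theta_n\to\theta^*$ almost surely, and
\[
\sqrt n\,(\hat\theta_n-\theta^*)\to^d
\mathcal N\big(0,\ (J^\top J)^{-1}J^\top\Sigma J(J^\top J)^{-1}\big),
\]
where $\Sigma$ is the covariance matrix of the Gaussian limit of $\sqrt n\,(\hat p_n^{(r)}-p^{(r)}(\theta^*))$.
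\end{theorem}

By Remark \ref{rem:clock}, the estimator and its limit law are the same for every business clock. Orders that share a timestamp need not be merged, provided their sequence is preserved.

\begin{remark}
The aggressiveness mark matters for our argument, because it raises the number of types above two. With signs alone, $V$ is a line and the curves cannot be separated. For $d=2$ we prove only Proposition \ref{prop:first}, and leave the identification of the kernels open. Theorem \ref{thm:main} gives uniqueness within each of the two classes, and [H1] excludes power-law tails $t^{-a}$ with $a\le2$. We give no nonparametric rate and no explicit value of $r_0$.
\end{remark}

\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

Objects built from $\tilde\psi$ carry a tilde. We write $f_*\rho$ for the image of a measure $\rho$ under $f$, and $C$ for a finite constant that may change from line to line. We use two facts of Palm calculus \citep[Chapter 1]{BB2003}. Under $P^0$, the intensity after time $0$ is still given by \eqref{eq:int}. For a nonnegative functional $\Phi$ of the events strictly before $0$, Papangelou's formula reads
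\begin{equation}\label{eq:pap}
\bar\Lambda\,E^0[1_{\{\xi_0=i\}}\Phi]=E[\lambda_i(0)\Phi].
\end{equation}

\subsection{Clusters and exponential tilting}

By \citet{HO1974}, the past of the stationary process is the superposition of a Poisson process of clusters, each truncated at time $0$. We describe a truncated cluster $c$ by its ages $t_1>\dots>t_n>0$ and types $j_1,\dots,j_n$, and put $|c|=n$. Let $H_j(t)=\sum_i\int_0^th_{ij}$. The immigration rate times the likelihood of the descendants gives the intensity measure of these clusters:
\begin{equation}\label{eq:Q}
Q(dc)=\mu_{j_1}\prod_{a=2}^n\Big(\sum_{b<a}h_{j_aj_b}(t_b-t_a)\Big)
\exp\Big(-\sum_{a=1}^nH_{j_a}(t_a)\Big)\,dt_1\cdots dt_n .
\end{equation}
The size $S$ of a complete cluster is the total progeny of a subcritical branching process with Poisson offspring, so it has an exponential moment. Bounding $|c|$ by $S$ and integrating over the immigration time, we find $R>1$ such that, for every measurable $f\ge0$,
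\begin{equation}\label{eq:mom}
\int R^{|c|}\sum_af(t_a)\,Q(dc)\le\sum_j\mu_jE_j[SR^S]\int_0^\infty f
\le C\int_0^\infty f .
\end{equation}
Here $E_j$ refers to a cluster whose immigrant has type $j$. By monotonicity, $R$ and $C$ can be chosen uniformly when $\mu$ and $K$ vary slightly. We set
\[
Y(c)=\sum_a\gamma_{j_a}(t_a),\qquad \ell_i(c)=\sum_ah_{ij_a}(t_a),\qquad z^c=\prod_az_{j_a}.
\]
By [H1], the functions $\gamma_j$ are bounded and integrable.

For small $x\in V$, let $D_x=\mathrm{diag}(1+x_i)$ and $\psi^x=(D_x\mu,D_xh)$. This parameter satisfies [H1]. Its stationary and Palm expectations are denoted by $E^x$ and $E^{0,x}$, while $\lambda$, $Y$ and $\ell_i$ always denote the functionals defined with $\psi$. Put
\[
z_j(x)=(1+x_j)\exp\big(-(K^\top x)_j\big).
\]
Substitution in \eqref{eq:Q} shows that the cluster measure of $\psi^x$ is
\begin{equation}\label{eq:Qx}
Q^x(dc)=z(x)^c\,e^{x\cdot Y(c)}\,Q(dc).
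\end{equation}
This tilt is familiar from large deviations of cluster processes \citep{BT2007}. The restriction $x\in V$ removes the term proportional to elapsed time, as in the inversion formula of \citet{GW1994}.

Let $X_t=\sum_{T_n\le t}\int_{t-T_n}^\infty h_{\xi_n}$, so that $Y=\sP X_0$. Sums of this form appear in the price model of \citet{Jai2015}. For $u<v$,
\[
\int_u^v\lambda(t)\,dt=\mu(v-u)+K\,N(u,v]+X_u-X_v .
\]
Since $\mu\cdot x=0$, the likelihood ratio of the dynamics $\psi^x$ to the dynamics $\psi$ on $(u,v]$ is
\begin{equation}\label{eq:lr}
\exp\Big(-x\cdot\int_u^v\lambda\Big)\prod_{u<T_k\le v}(1+x_{\xi_k})
=e^{x\cdot(X_v-X_u)}\prod_{u<T_k\le v}z_{\xi_k}(x).
\end{equation}
Apart from the boundary terms, it depends only on the types.

\subsection{Limits of weighted word frequencies}

Let $1_w(k)$ be the indicator that the types ending with $\xi_k$ spell $w$, and let $1_w=1_w(0)$. For the empty word the indicator is $1$. For $m\ge|w|$, the number
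\[
u_{m,n}(x,s,w)=E^0\Big[\prod_{k=1}^mz_{\xi_k}(x)\ 1_w(m)\prod_{k=m+1}^{m+n}z_{\xi_k}(s)\Big]
\]
depends only on $p_\psi$, $w$ and the vectors $z(x),z(s)$.

\begin{lemma}\label{lem:limit}
There is a neighbourhood of $0$ in $V$ such that, for $x,s$ in it and every word $w$, the iterated Ces\`aro limit of $u_{m,n}(x,s,w)$, first in $n$ and then in $m$, is
\begin{equation}\label{eq:limit}
E^0\big[e^{x\cdot X_0}\big]\;E^{0,x}\big[1_w\,e^{(s-x)\cdot X_0}\big]\;E^{0,s}\big[e^{-s\cdot X_0}\big]\in(0,\infty).
\end{equation}
\end{lemma}

\begin{proof}
For an integer $u\ge0$, let $Z_u$ be the number of events in $(u,u+1]$ plus $\sup_{u\le t\le u+1}|X_t|$. It is at most $\sum_{T_k\le u+1}f(u+1-T_k)$ for a bounded integrable $f$. By \eqref{eq:mom} and the exponential formula for Poisson processes, $Z_u$ has an exponential moment under the stationary law of $\psi^x$, uniformly for small $x$. So does $|X_0|$ under the corresponding Palm law.

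Now fix a past with $|X_0|<\infty$ and run the dynamics $\psi^x$ after time $0$. The future consists of two independent parts. One is formed by the clusters of new immigrants and is contained in a stationary copy of the process. The other is formed by the descendants of the past, that is, by a Poisson number of clusters with mean at most $C|X_0|$. Hence, for all small $\varepsilon>0$,
\begin{equation}\label{eq:cond}
\sup_{u\ge0}E\big[e^{\varepsilon Z_u}\mid\text{past}\big]\le Ce^{C\varepsilon|X_0|}.
\end{equation}
The fixed past and the past of the stationary copy both have finitely many descendants. So the two processes eventually have the same events, and the difference between their vectors $X_t$ tends to zero. For $F_k=1_w(k)e^{v\cdot X_{T_k}}$ with $|v|\le\delta$ small, the ergodic theorem therefore gives
\begin{equation}\label{eq:erg}
n^{-1}\sum_{k=1}^nF_k\to E^{0,x}[F_0]\qquad\text{almost surely}.
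\end{equation}
Let $I_n$ be the arrival time of the $n$th new immigrant. These arrivals form a unit Poisson process, so $\sum_{u\ge0}P[I_n\ge u]^{1/4}\le Cn$. Since $T_n\le I_n$,
\[
\sum_{k=1}^nF_k\le\sum_{u\ge0}1_{\{I_n\ge u\}}Z_ue^{\delta Z_u}.
\]
By \eqref{eq:cond} and the inequalities of Minkowski and H\"older, the averages in \eqref{eq:erg} have conditional $L^2$ norm at most $C_\delta e^{C\delta|X_0|}$. Their conditional expectations thus converge to $E^{0,x}[F_0]$ and obey the same bound.

By \eqref{eq:lr}, applied to the conditional density of the first $m+n$ events,
\[
u_{m,n}(x,s,w)=E^*\Big[e^{x\cdot X_0}\ 1_w(m)\,e^{(s-x)\cdot X_{T_m}}\ e^{-s\cdot X_{T_{m+n}}}\Big].
\]
Under $P^*$ the past has its $P^0$ law, the dynamics are $\psi^x$ up to $T_m$, and they are $\psi^s$ afterwards. Apply the preceding convergence at time $T_m$ to average over $n$, and then at time $0$ to average over $m$. Dominated convergence applies both times, because $|X_{T_m}|\le|X_0|+Cm$ and $|X_0|$ has an exponential moment under $P^0$. The limit is positive because $\mu_i>0$ for all $i$.
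\end{proof}

\subsection{Proof of Proposition \ref{prop:first}}

Let $\cS$ be the image under $z$ of a small neighbourhood of $0$ in $V$. It is a hypersurface through $\one=(1,\dots,1)$, with tangent space
\begin{equation}\label{eq:tan}
(I-K^\top)V=\Lambda^\perp
\end{equation}
at that point. The same holds for $\tilde\cS$. As $\tilde\Lambda\cdot\one>0$, for small $x\in V$ we can write $z(x)=\rho\,\tilde z(\tilde x)$, with $\rho>0$ and small $\tilde x\in\tilde V$ depending continuously on $x$. Take $s=0$ and the empty word in Lemma \ref{lem:limit}. Since $p_\psi=p_{\tilde\psi}$, we obtain two positive sequences whose ratio is $\rho^m$, and both have finite positive Ces\`aro limits. This forces $\rho=1$. Hence $\cS$ and $\tilde\cS$ agree near $\one$, and $z(x)=\tilde z(\tilde x)$.

We next show that $\tilde x=x$. A normal vector to $\log\cS$ at $\log z(x)$ is
\[
n(x)=(D_x^{-1}-K)^{-1}\mu .
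\]
The rational map $\pi(x)=n(x)/(\one\cdot n(x))$ is a local diffeomorphism at $0$ from $V$ to the hyperplane $\{\pi:\one\cdot\pi=1\}$. Indeed, the derivative $\dot n$ in a direction $v\in V$ satisfies $(I-K)\dot n=(\Lambda_iv_i)_i$. If $\dot n=a\Lambda$, then $v_i=a\mu_i/\Lambda_i$, and $\mu\cdot v=0$ gives $a=0$ and $v=0$.

The normals of the two hypersurfaces agree, so $\tilde x=\tilde\pi^{-1}(\pi(x))$. This is a continuous semialgebraic function of $x$ on a small ball. Put $f(x)=(K^\top x-\tilde K^\top\tilde x)_j$. The equality $z_j(x)=\tilde z_j(\tilde x)$ says that
\[
e^{f(x)}=\frac{1+x_j}{1+\tilde x_j}.
\]
The image of the ball under $(f,e^f)$ is thus a connected semialgebraic subset of the graph of the exponential. No arc of this graph is algebraic, so the image is the single point $(0,1)$. Therefore $\tilde x=x$ and $K^\top x=\tilde K^\top x$ for small $x\in V$. It follows that $V=\tilde V$, $\mu=\tilde\mu$ and $\sP K=\sP\tilde K$. \qed

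\medskip
From now on $p_\psi=p_{\tilde\psi}$. We have shown that $z(\cdot)=\tilde z(\cdot)$ and $\gamma_i(0)=\tilde\gamma_i(0)$, so the limits \eqref{eq:limit} coincide for the two models. Use the word $wi$, cancel the contribution $e^{(s-x)\cdot\gamma_i(0)}$ of the event at time $0$, and apply \eqref{eq:pap} to $\psi^x$ and $\tilde\psi^x$. We obtain
\begin{equation}\label{eq:key}
E^x\big[\lambda_i(0)\,1_w\,e^{(s-x)\cdot Y}\big]
=\mathsf a(x)\,\mathsf b(s)\,\tilde E^x\big[\tilde\lambda_i(0)\,1_w\,e^{(s-x)\cdot\tilde Y}\big]
\end{equation}
for small $x,s\in V$. The positive functions $\mathsf a$ and $\mathsf b$ are unknown, but they do not depend on $i$ or $w$.

\subsection{Separation of the curves}

Assume that both parameters satisfy [H2], in which case we put $A=\tilde A=\infty$, or that both satisfy [H3]. Under [H3], the average of $g_j$ over a subinterval of $(0,A)$ lies in the convex hull of its values. Hence $\gamma_j$ is injective on $[0,A]$, and nonzero chords of three different curves are linearly independent. In particular, [H2](ii) holds in both cases.

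Say that type $k$ \emph{avoids} a Borel set $B\subset V$ if
\[
\cH^1\big(B\cap(\cC_k+y)\big)=\cH^1\big(B\cap(\tilde\cC_k+y)\big)=0\qquad\text{for all }y\in V.
\]
It then avoids every Borel subset of $B$. Since $g_k\neq0$ almost everywhere on $(0,A)$, the area formula \citep[Section 3.2]{Fed1969} shows that
\begin{equation}\label{eq:null}
\{t\in(0,A):\gamma_k(t)+y\in B\}\ \text{ is Lebesgue null for every }y,
\end{equation}
and likewise for $\tilde\gamma_k$. Let $\cC=\bigcup_j(\cC_j\cup\tilde\cC_j)$.

\begin{lemma}\label{lem:cover}
Up to an $\cH^1$-null set, $\cC$ is a countable disjoint union of Borel sets, each of which is avoided by some type.
\end{lemma}

\begin{proof}
As $\cH^1(\cC)<\infty$, it suffices by exhaustion to show that every Borel set $B\subset\cC$ of positive length contains an avoided set of positive length. By symmetry we may assume $B\subset\cC_j$. If some $B\cap(\tilde\cC_l+y)$ has positive length, then by [H2](ii) this intersection is avoided by any $k\notin\{j,l\}$, and such a $k$ exists because $d\ge3$. Otherwise $B$ itself is avoided by any $k\ne j$.
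\end{proof}

\subsection{Conclusion under [H2]}

Define the $\sigma$-finite measures
\[
\nu_{ij}=(\gamma_j)_*\big((\mu_i+h_{ij}(t))\,e^{-H_j(t)}\,dt\big)
\]
on $V$. They describe the clusters made of a single event.

\begin{lemma}\label{lem:single}
$\nu_{ij}=\tilde\nu_{ij}$ for all $i,j\in\I$.
\end{lemma}

\begin{proof}
Fix $i\in\I$ and $v\in V$. By \eqref{eq:Qx} and the exponential and Mecke formulas \citep[Chapters 3 and 4]{LP2017}, the left side of \eqref{eq:key} for the empty word is
\begin{equation}\label{eq:laplace}
\exp\Big(\int z^c\big(e^{s\cdot Y(c)}-e^{x\cdot Y(c)}\big)Q(dc)\Big)
\Big(\mu_i+\int z^ce^{s\cdot Y(c)}\ell_i(c)\,Q(dc)\Big),\qquad z=z(x).
\end{equation}
For general $z\in\mathbb C^d$, introduce the measures
\[
G^z=Y_*\big((v\cdot Y)\,z^c\,Q\big),\qquad
M^z=\mu_i\delta_0+Y_*\big(\ell_i\,z^c\,Q\big),\qquad
\dot M^z(dy)=(v\cdot y)\,M^z(dy).
\]
They are power series in $z$. By \eqref{eq:mom} and $|Y(c)|\le C|c|$, these series converge absolutely on a polydisc of radius greater than one, in total variation with a weight $e^{\varepsilon|y|}$. The same is true of
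\[
U^z=M^z*\tilde M^z,\qquad
W^z=(G^z-\tilde G^z)*U^z+\dot M^z*\tilde M^z-M^z*\dot{\tilde M}{}^z .
\]
Take logarithms in \eqref{eq:key} and differentiate in $s$ in the direction $v$. By \eqref{eq:laplace},
\[
\frac{\int e^{s\cdot y}\,W^z(dy)}{\int e^{s\cdot y}\,U^z(dy)}=\partial_v\log\mathsf b(s)
\qquad(z\in\cS).
\]
The right side does not depend on $z$. By uniqueness of Laplace transforms,
\begin{equation}\label{eq:conv}
W^z*U^{z'}=W^{z'}*U^z\qquad(z,z'\in\cS).
\end{equation}

We would like to expand this identity at $z=z'=0$, but it is known only on a hypersurface. Let $B$ be avoided by type $k$, and consider the holomorphic function
\[
F(z,z')=\big(W^z*U^{z'}-W^{z'}*U^z\big)(B).
\]
A monomial containing $z_k$ or $z'_k$ comes from finitely many clusters, of which one contains an event of type $k$. Its coefficient is a sum of Lebesgue integrals, over the ages, restricted to the set where the total of the contributions of all events lies in $B$. Integrating first over the age of that event and using \eqref{eq:null}, we see that the coefficient is zero. So $F$ does not depend on $z_k$ or $z'_k$.

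By \eqref{eq:tan} and $\Lambda_k>0$, deleting the $k$th coordinate maps $\cS$ onto a set with nonempty interior in $\R^{d-1}$. Hence \eqref{eq:conv} implies that $F$ vanishes on the whole polydisc. At $z'=0$ we have $U^{z'}=\mu_i^2\delta_0$ and $W^{z'}=0$. Thus $W^z(B)=0$ for all $z$ in the polydisc.

By \eqref{eq:Q}, clusters made of one event of type $j$ have measure $\mu_je^{-H_j(t)}dt$. The coefficient of $z_j$ in $W^z(B)$ is therefore
\[
\mu_i\mu_j\Big(\int_B(v\cdot y)\,\nu_{ij}(dy)-\int_B(v\cdot y)\,\tilde\nu_{ij}(dy)\Big),
\]
and it vanishes. Both $\nu_{ij}$ and $\tilde\nu_{ij}$ are absolutely continuous with respect to length on $\cC$. By Lemma \ref{lem:cover}, $(v\cdot y)\nu_{ij}=(v\cdot y)\tilde\nu_{ij}$. This holds for every $v\in V$, and neither measure charges $\{0\}$, so the lemma follows.
\end{proof}

It remains to read time from $\nu_j=(\nu_{ij})_{i\in\I}$. Since $\gamma_j$ is injective outside a null set, the relation $\eta(\gamma_j(t))=H_j(t)$ defines a Borel function $\eta$ almost everywhere on $\cC_j$. The vector measure
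\[
\sP\nu_j=(\gamma_j)_*\big(g_j(t)e^{-H_j(t)}dt\big)
\]
has variation measure $e^{-\eta}\,\cH^1|_{\cC_j}$, by injectivity and the area formula. Lemma \ref{lem:single} thus gives $\cC_j=\tilde\cC_j$ and $\eta=\tilde\eta$, up to sets of zero length.

The functions $H_j$ and $\tilde H_j$ are continuous and strictly increasing. Fix $t>0$ and integrate $e^\eta1_{\{\eta\le H_j(t)\}}$ against $\nu_j=\tilde\nu_j$. This gives
\begin{equation}\label{eq:time}
\mu t+\int_0^th_j=\mu t'+\int_0^{t'}\tilde h_j,
\qquad t'=\sup\{u:\tilde H_j(u)\le H_j(t)\}.
\end{equation}
The left side is finite, so $t'<\infty$ and $\tilde H_j(t')=H_j(t)$. Summing the coordinates in \eqref{eq:time} gives $t'=t$. Hence $\int_0^th_j=\int_0^t\tilde h_j$ for all $t$, which proves the theorem under [H2]. \qed

\subsection{Conclusion under [H3]}

Here old events contribute nothing to $Y$, so the preceding argument does not apply. We use nonempty words instead. Let
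\[
\kappa_{w,i}(dy)=E[\lambda_i(0)\,1_w;\ Y\in dy],\qquad \kappa_w=(\kappa_{w,i})_{i\in\I}.
\]
Taking $x=0$ in \eqref{eq:key} and eliminating $\mathsf b$, we get, for every word $w$ and every one-letter word $m$,
\begin{equation}\label{eq:cross}
\kappa_w*\tilde\kappa_{m,1}=\tilde\kappa_w*\kappa_{m,1}.
\end{equation}
Call an event active if its age is less than $A$ (less than $\tilde A$ in the second model). As $\mu_i>0$, the law of $N$ on a bounded interval is equivalent to a Poisson law. The measure $\kappa_{m,1}$ therefore has a positive atom $a_m$ at $0$, coming from pasts with no active event. In the remaining part, an event of type $m$ is active. By \eqref{eq:null}, this part vanishes on all translates of any set $B$ avoided by $m$. For such $B$, \eqref{eq:cross} becomes $\tilde a_m\kappa_w(B)=a_m\tilde\kappa_w(B)$. The choice $B=\{0\}$ shows that $b=a_m/\tilde a_m$ does not depend on $m$. Thus
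\begin{equation}\label{eq:prop}
\kappa_w=b\,\tilde\kappa_w\quad\text{on every set avoided by some type.}
\end{equation}

Take $w=lkj$ with distinct letters, $j$ being the most recent. Write $\kappa_w=\kappa^0+\kappa^1+\kappa^2+\kappa^3$ according as the number of active events is $0$, $1$, $2$ or at least $3$. The measure $\kappa^0$ is carried by $\{0\}$. For scalar densities $q_1,q_2$ that are positive almost everywhere,
\begin{itemize}
\item $\kappa^1$ is the image of $q_1(t)(\mu+h_j(t))\,dt$ on $(0,A)$ under $\gamma_j$;
\item $\kappa^2$ is the image of $q_2(t,t')(\mu+h_j(t)+h_k(t'))\,dt\,dt'$ on $\{0<t<t'<A\}$ under $\gamma_j(t)+\gamma_k(t')$.
\end{itemize}
The last map is injective on $[0,A]^2$. In arc-length coordinates it is Lipschitz and has rank two almost everywhere. By the area formula, $\kappa^2$ and $\kappa^3$ vanish on sets of finite length. The same statements hold in the second model. Lemma \ref{lem:cover} and \eqref{eq:prop} now give $\kappa^1=b\tilde\kappa^1$.

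Comparing supports, $\cC_j=\tilde\cC_j$. The map $\phi_j=\tilde\gamma_j^{-1}\circ\gamma_j$ is an increasing homeomorphism from $[0,A]$ onto $[0,\tilde A]$. The equality $\kappa^1=b\tilde\kappa^1$ shows that $\phi_j$ and its inverse preserve null sets, so both are absolutely continuous. It also shows that
\begin{equation}\label{eq:dir}
\mu+\tilde h_j(\phi_j(t))=\rho_j(t)\big(\mu+h_j(t)\big)
\end{equation}
almost everywhere, for a positive function $\rho_j$. Projecting onto $V$ and comparing with the chain rule $g_j=\phi_j'\,\tilde g_j\circ\phi_j$, we find $\rho_j\phi_j'=1$. All this holds for every $j$.

By independence of the chords, a translate of $\cC_l=\tilde\cC_l$ meets $\cC_j+\cC_k$ in at most one point. So $l$ avoids this surface, and $\kappa^3$ and $\tilde\kappa^3$ vanish on it. From \eqref{eq:prop} we get $\kappa^2=b\tilde\kappa^2$. By injectivity and \eqref{eq:dir}, for almost all $t<t'$ the vector
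\[
\rho_j(t)\big(\mu+h_j(t)\big)+\rho_k(t')\big(\mu+h_k(t')\big)-\mu
\]
is a multiple of $(\mu+h_j(t))+(\mu+h_k(t'))-\mu$. The three vectors in this sum are linearly independent, so the multiple is one and $\rho_j(t)=1$. Hence $\phi_j(t)=t$ and $A=\tilde A$, and \eqref{eq:dir} gives $h_j=\tilde h_j$. \qed

\section{Proofs of Theorems \ref{thm:cons} and \ref{thm:clt}}
\label{app:est}

\subsection{Proof of Theorem \ref{thm:cons}}

We first check that $\psi\mapsto p_\psi(w)$ is continuous. If $\psi'$ is close to $\psi$, their entrywise maximum $\psi''$ is subcritical. The cluster construction realizes the processes with parameters $\psi$ and $\psi'$ as subsets of the one with parameter $\psi''$. Inserting one event changes the number of occurrences of $w$ by at most $|w|$. By the ergodic theorem,
\[
\big|\bar\Lambda_\psi\,p_\psi(w)-\bar\Lambda_{\psi''}\,p_{\psi''}(w)\big|\le|w|\,(\bar\Lambda_{\psi''}-\bar\Lambda_\psi),
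\]
and similarly for $\psi'$. Since $\bar\Lambda$ is continuous, so is $p_\psi(w)$.

Almost surely, the contrast \eqref{eq:contrast} converges uniformly on $\Psi$ to the continuous function
\[
\psi\mapsto\sum_w(2d)^{-|w|}\big(p_{\psi^*}(w)-p_\psi(w)\big)^2 .
\]
By Theorem \ref{thm:main}, its only zero is $\psi^*$. Compactness gives the result. \qed

\subsection{Proof of Theorem \ref{thm:clt}}

\emph{Analyticity.} Let $w\in\I^r$ and $0=u_1<\dots<u_r$. For a past cluster $c$, put
\[
\ell_i(c,u)=\sum_ah_{ij_a}(t_a+u),\qquad L(c)=\sum_i\int_0^{u_r}\ell_i(c,u)\,du .
\]
By \eqref{eq:pap} and the likelihood of the next $r-1$ events, $\bar\Lambda\,p_\theta(w)$ is the integral over $u_2,\dots,u_r$ of
\[
e^{-u_r-\sum_aH_{w_a}(u_r-u_a)}\,
E\Big[e^{-\sum_cL(c)}\prod_{a=1}^r\Big(\mu_{w_a}+\sum_{b<a}h_{w_aw_b}(u_a-u_b)+\sum_c\ell_{w_a}(c,u_a)\Big)\Big].
\]
By the multivariate Mecke formula, the expectation is $\exp\int(e^{-L}-1)\,dQ$ times a polynomial in $\mu$, values of $h$, and integrals $\int e^{-L}\prod_{a\in\mathcal A}\ell_{w_a}(c,u_a)\,dQ$ with $\mathcal A$ nonempty.

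Fix $\theta_0\in O$ and a small $\varepsilon>0$. Increase $\mu$ and $\alpha$ and decrease $\beta$ slightly, to obtain a real subcritical parameter $\theta_1$, which need not be normalized. For complex $\theta$ near $\theta_0$, the baseline and kernels are dominated in modulus by those of $\theta_1$, and the kernels differ from them by at most $\varepsilon$ in $L^1$. Therefore
\[
|Q_\theta|\le e^{\varepsilon|c|}Q_{\theta_1},\qquad
|e^{-L}|\le e^{\varepsilon|c|},\qquad
|e^{-L}-1|\le|L|e^{\varepsilon|c|}.
\]
Moreover $|L|$ and $|\ell_i(c,u)|$ are at most $C\sum_ae^{-\delta t_a}$ for some $\delta>0$. By \eqref{eq:mom}, all the integrals against $Q$ are holomorphic in $\theta$ and bounded uniformly in $u_2,\dots,u_r$. The factor $e^{-u_r}$ is integrable over these variables. Hence $p_\theta(w)$ is holomorphic on a complex neighbourhood of $\theta_0$ that does not depend on $w$.

\medskip\noindent
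\emph{Identification by finitely many words.} The sets $\{(\theta,\theta'):p^{(r)}(\theta)=p^{(r)}(\theta')\}$ decrease with $r$. A decreasing sequence of complex analytic sets is stationary on compact sets \citep[Chapter 5]{GR1984}. So there is $r_0$ such that, for $r\ge r_0$ and $\theta,\theta'\in\overline\Theta$, equality of $p^{(r)}$ implies equality of all word frequencies. By Example \ref{ex:generic}, [H2] holds on $\overline\Theta$ outside a null set $\mathcal Z$. By Theorem \ref{thm:main}, $p^{(r)}$ is injective on $\overline\Theta\setminus\mathcal Z$.

Suppose that $\partial_\theta p^{(r)}$ had rank less than $\mathsf p$ on a subset of $\Theta$ of positive measure. By analyticity, the same would hold on an open ball. Near a point of maximal rank in that ball, the fibres of $p^{(r)}$ would be manifolds of positive dimension. By Fubini's theorem, one of them would contain two points outside $\mathcal Z$, a contradiction. So the rank is $\mathsf p$ almost everywhere.

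The set $p^{(r)}(\mathcal Z)$ has zero $\mathsf p$-dimensional Hausdorff measure, and $p^{(r)}$ is locally bi-Lipschitz where it has full rank. The preimage of $p^{(r)}(\mathcal Z)$ in $\Theta$ is thus null. We conclude that, for almost every $\theta^*\in\Theta$, the matrix $J$ has full rank and $\theta^*$ is the only preimage of $p^{(r)}(\theta^*)$ in $\overline\Theta$. Strong consistency follows by compactness.

\medskip\noindent
\emph{Central limit theorem.} Let
\[
F_m=\sum_{m<T_k\le m+1}\big(1\{(\xi_k,\dots,\xi_{k+r-1})=w\}-p_{\theta^*}(w)\big)_{w\in\I^r}.
\]
This sequence is stationary and centred, and has moments of all orders. It is a function of the independent, identically distributed blocks of clusters whose immigrants arrive in successive unit intervals.

Compute $F_m$ using only the clusters with immigrants in $(m-u,m+u]$. The value can change only if an older cluster reaches time $m$, or if fewer than $r$ immigrants arrive in $(m+1,m+u]$. Both probabilities decay exponentially in $u$, since the kernels are exponential and subcritical. By H\"older's inequality, so does the $L^2$ error. Summability of these errors gives the functional central limit theorem for the partial sums of $F_m$ \citep[Theorem 21.1]{Bil1968}. Since $T_n/n\to1/\bar\Lambda$, a random change of time shows that $\sqrt n\,(\hat p_n^{(r)}-p^{(r)}(\theta^*))$ converges to a centred Gaussian vector, whose covariance we call $\Sigma$.

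Finally, consistency, the first-order condition for $\hat\theta_n$ and Taylor's formula give
\[
\sqrt n\,(\hat\theta_n-\theta^*)=(J^\top J)^{-1}J^\top\sqrt n\,\big(\hat p_n^{(r)}-p^{(r)}(\theta^*)\big)+o_P(1),
\]
which proves the theorem. \qed

\end{document}
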